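# PR-MMF: Provider Max-min Fair Re-ranking with Regret Bounded Uniformly in the Fairness Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online re-ranking under provider max-min fairness. Each of $T$ users must be shown exactly $K$ items, provider $p$ may receive at most $\gamma_p$ exposures, and the objective is the average list score plus $\lambda$ times the smallest relative exposure. Existing distribution-free regret bounds, including that of P-MMF, deteriorate as $\lambda$ grows or as a single cap becomes small. We give a first-order algorithm, PR-MMF, that fills every list and respects every cap. Under a margin condition on the catalog, its regret is $O(T^{-1}\sum_p\sqrt{k_p\gamma_p})$ for every $\lambda$, where $k_p$ is the number of slots that $p$ can occupy in one list. This holds for users arriving in random order. A variant attains the best possible fairness value exactly, on every arrival sequence. We also prove a sharper bound in terms of two explicit quantities, with a matching lower bound for each individual regular platform, valid even for a known i.i.d. distribution. For both cap rules used with P-MMF, these results determine the minimax regret on regular platforms for every $\lambda$, up to absolute constants.

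## 1 Introduction

Ranking by relevance alone can leave small providers with almost no exposure. Xu et al. [1] countered this with max-min fairness (MMF), which rewards the relative exposure of the worst-off provider. Their algorithm P-MMF attaches a price to each provider and learns the prices online. Their main theorem gives regret of order $\sqrt T$. Since their objective is a bounded average, we read this as a bound on $T$ times the regret.

The exponent of $T$ cannot be improved without assumptions on the users [2]. The exponent alone says little, however, when the horizon is a few hundred users and there are a hundred providers, as in [1]. Three problems remain.

- The bound in [1] has a term proportional to $\lambda/\min_p\gamma_p$ and two unquantified constants. It becomes vacuous when fairness has high priority.
- Dual methods usually protect the caps by declining requests. A recommender must fill its lists, and greedy choices can make this impossible near the end.
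- The optimal dependence on the individual caps, the catalog sizes and $\lambda$ is not known.

We address these problems with *Price-and-Repair Max-min Fairness* (PR-MMF). It computes tentative lists from prices whose ceiling does not depend on $\lambda$. An online repair procedure then changes a few slots so that all caps and a set of moving exposure floors are met exactly. Each changed slot costs at most one unit of score, however large $\lambda$ is.

Our contributions are the following.

(1) We prove a deterministic online repair theorem. The number of changed slots is proportional to the pacing error of the tentative lists, with no additive or logarithmic loss (Theorem 1).

(2) We bound the regret by $O((C+F)/T)$, where $C$ measures the caps and $F$ measures the fairness term. This is bounded uniformly in $\lambda$. Exactly optimal fairness is attainable within the same uniform bound (Theorem 2).

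(3) We prove lower bounds platform by platform, rather than for the worst member of a family (Theorem 3). On regular platforms they match the upper bounds outside one factor-8 range of $\lambda$. They also match inside that range when the caps are tight or absent (Corollary 1).

## 2 Related Work

P-MMF [1] has been extended to feedback loops [3] and to fluctuating traffic [4]. We keep the original model.

The closest general guarantees come from online resource allocation. Balseiro, Lu and Mirrokni [2], on whom [1] builds, prove cumulative regret $O(\sqrt T)$ for Lipschitz regularizers when a void action is available. Agrawal and Devanur [5] treat concave objectives in random order. Their average regret is $(Z+L_f)\,O(\sqrt{\log m/T})$ in dimension $m$, where $L_f$ is a Lipschitz constant and $Z$ a trade-off parameter, and their constraints hold only approximately. For MMF the Lipschitz constant grows linearly in $\lambda$.

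For packing without a regularizer, Kesselheim et al. [6] obtain competitive ratio $1-O(\sqrt{\log(2d)/B})$, where $B$ is the smallest capacity ratio and $d$ the column sparsity. If $\lambda=0$ and lists may be left unfilled, this gives regret $O(K\sqrt{\log 2K}\,\max_p\sqrt{k_p/\gamma_p})$. Even in this case, our additive bound removes the logarithm and replaces the maximum by a weighted average.

Faster rates in $T$ are known under distributional assumptions. Examples are second-order growth and non-degeneracy [7], finitely many types [8, 9], and conditions on the mass near acceptance thresholds [10]. We assume only that scores lie in $[0,1]$.

Several of our tools are borrowed. The tolls are virtual queues [11]. The subsidies combine Prod updates [12], capped weights [13] and coordinate-wise learning rates [14]. The random-order comparison follows [5], and Lemma 1 is Adams's apportionment method [15]. The lower bound uses a rare middle score, as Arlotto and Gurvich [8] do for the multi-secretary problem. To our knowledge, the repair theorem and the resulting rates are new.

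## 3 Provider Fair Re-ranking

There are $m$ providers $p\in\mathcal P$ with disjoint nonempty catalogs $\mathcal I_p$, whose union is $\mathcal I$, and integer caps $\gamma_p\ge1$. In round $t=1,\dots,T$, a user reveals scores $s_{t,i}\in[0,1]$. The system shows a list $x_t$ of exactly $K$ distinct items and earns $g(x_t)=\sum_{i\in x_t}s_{t,i}$. Let $e_p$ be the total exposure of $p$. A schedule of lists is *feasible* if $e\le\gamma$. As in [1], its value is

$$
W=\frac1T\sum_{t=1}^Tg(x_t)+\lambda\, r(e),\qquad r(e)=\min_p\frac{e_p}{\gamma_p}.\tag{1}
$$

An online algorithm must always produce a feasible schedule. Its regret is $\mathrm{Regret}=\mathbb E[W_{OPT}-W]$, where $W_{OPT}$ is the best feasible value in hindsight.

In the *random-order* model, an arbitrary set of $T$ users arrives in uniformly random order. Upper bounds in this model also hold for the i.i.d. model of [1], by conditioning on the multiset of users.

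A *platform* consists of $T$, $K$, the catalog sizes and the caps, all known in advance. Write $\gamma(Q)=\sum_{p\in Q}\gamma_p$, and similarly for other vectors. Define

$$
k_p=\min\{|\mathcal I_p|,K,\gamma_p\},\qquad \rho=\frac{KT}{\gamma(\mathcal P)},\qquad a_p=\rho\gamma_p .
$$

Thus $a_p$ is the proportional share of $p$ in the $KT$ slots. From now on, a list contains at most $k_p$ items of each $p$. Feasibility requires $\rho\le1$, which we assume. We also assume a *margin* $\beta\in(0,1)$:

$$
a_p\le(1-\beta)Tk_p\quad\text{for all }p.\tag{2}
$$

This condition is not in [1], but it concerns only the known platform. For caps proportional to catalog size, it holds with $\beta=1/2$ when $T\ge2$ and both $K$ and every $|\mathcal I_p|$ are at most $|\mathcal I|/2$. It allows $\rho=1$, where the caps have no slack.

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

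## 4 Our Approach: PR-MMF

We first define the quantities that govern the regret. We then give the repair procedure, the algorithm and the bounds. All proofs are in the appendix.

### 4.1 Two measures of a platform

Call $p$ *capped* if $\gamma_p<Tk_p$, and let $\mathcal P_c$ be the set of capped providers. The other caps can never be exceeded. Put

$$
\Lambda=\lambda T,\qquad \tau=\frac{\Lambda}{\gamma(\mathcal P)},\qquad w_p=\min\Big\{1,\frac\Lambda{\gamma_p}\Big\},\qquad \kappa_p=\sqrt{\frac{k_p}{\gamma_p}},
$$

$$
\psi_p=\big\lceil\min\{a_p,\sqrt{k_pa_p}\}\big\rceil,\qquad \Psi=\sum_p\psi_p .
$$

The *cap term* is the value of a fractional knapsack problem:

$$
C=\max\Big\{\sum_{p\in\mathcal P_c}\kappa_pe_p:\ 0\le e\le\gamma,\ e(\mathcal P)\le KT\Big\}.\tag{3}
$$

The *fairness term* is

$$
F=\min\Big\{\Lambda\rho,\ \min_{0\le\delta\le1}F_\delta\Big\},\qquad F_\delta=\Lambda\rho\delta+\sum_pw_p\psi_p\exp\Big(-\frac{\delta^2a_p}{k_p}\Big).\tag{4}
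$$

Informally, $F_\delta$ is the cost of lowering the fairness target by $\delta\rho$ and compensating the providers that still fall short. Directly from the definitions,

$$
F\le\Psi\le2\sum_p\sqrt{k_p\gamma_p},\qquad C\le\sum_p\sqrt{k_p\gamma_p}\le\Psi/\rho.\tag{5}
$$

**Lemma 1.** *Let $\emptyset\ne Q\subseteq\mathcal P$ and let $0\le M\le a(Q)$ be an integer. Let $z$ be the largest value of $\min_{p\in Q}e_p/\gamma_p$ over nonnegative integer vectors on $Q$ with sum $M$. Then $z\ge(M-|Q|)/\gamma(Q)$, and some maximizer satisfies $e_p\le\min\{z\gamma_p+1,\lceil a_p\rceil\}$ for all $p\in Q$.*

For $Q=\mathcal P$ and $M=KT$, denote this value and maximizer by $z^*$ and $e^\circ$.

Any integer vector $b$ with $0\le b\le nk$ and sum $nK$ can be realized by $n$ lists: arrange the units provider by provider and deal them cyclically. Hence $e^\circ$ is feasible, and $z^*\le\rho$ is the best attainable fairness value.

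**Lemma 2.** *If $\mu\in[0,1]^m$ and $\mu\cdot\gamma\le\Lambda$, then $\sum_p\mu_p\min\{a_p,\sqrt{k_pa_p}\}\le3F$. In particular, if all $a_p\ge1$, then $w_p\psi_p\le6F$ for every $p$, and $\min\{1,\tau\}\Psi\le6F$.*

### 4.2 PR-MMF for online recommendation

#### 4.2.1 Online repair

In round $t$, the repair procedure receives a tentative list with provider counts $y_t$, together with integer *floors* $f_t$. The floors satisfy $e^\circ\ge f_1\ge f_2\ge\cdots$ and may be negative. Put

$$
v_t=\sum_{s\le t}y_s,\qquad \hat v_t=v_t+\frac{T-t}{T}\,a .
$$

The *pacing error* is $\Delta=\sum_p\Delta_p$, where $\Delta_p\ge0$ is the smallest number such that, in all rounds so far,

$$
\hat v_{tp}\ge f_{tp}+1-\Delta_p,\qquad\text{and}\qquad \hat v_{tp}\le\gamma_p-1+\Delta_p\ \text{ if }p\in\mathcal P_c.\tag{6}
$$

Within a round we drop the index $t$ and write $n=T-t$. Let $e$ count the exposures in the lists already shown and in the current list, and put $\bar e=e+nk$. Consider four conditions:

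- **(R1)** $\bar e\ge f$.
- **(R2)** $S_2:=\sum_p\min\{\gamma_p,\bar e_p\}\ge KT$.
- **(R3)** $e\le\gamma$.
- **(R4)** $S_4:=\sum_p\max\{f_p,e_p\}\le KT$.

They hold exactly when some integer vector between $\max\{f,e\}$ and $\min\{\gamma,\bar e\}$ has sum $KT$. Equivalently, the schedule can be completed with final exposures in $[f,\gamma]$.

Call $p$ *urgent* if $\bar e_p\le f_p$, or if $\bar e_p\le\gamma_p$ and $S_2\le KT$. Call it *blocked* if $e_p\ge\gamma_p$, or if $e_p\ge f_p$ and $S_4\ge KT$. Call it *open* if the current list has fewer than $k_p$ of its items.

A *swap* transfers one slot of the current list from one provider to another. Let $N$ count all swaps so far. Let $d_q^-$ and $d_q^+$ count how often $q$ has been chosen below as a donor and as a recipient.

> **Algorithm 1: Repair in round $t$**
>
> Start from the tentative list, update $\Delta$, and repeat the following steps.
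>
> 1. If $4(\Delta+N)\ge\beta^2nK$, undo this round's changes and *close*: complete the whole schedule with final exposures in $[f,\gamma]$. If $n\ge1$, use any such completion. If $n=0$, change as few slots as possible.
> 2. If (R1)–(R4) hold, show the list and end the round.
> 3. Otherwise, let (R$j$) be the first violated condition and make a swap of type $j$.
>    - *Types 1 and 2.* Give a slot to an open $p$ with $\bar e_p<f_p$ (type 1) or $\bar e_p<\gamma_p$ (type 2). The *donor* minimizes $d^-_q/k_q$ among the non-urgent providers in the list.
>    - *Types 3 and 4.* Take a slot from a listed $p$ with $e_p>\gamma_p$ (type 3) or $e_p>f_p$ (type 4). The *recipient* minimizes $d^+_q/a_q$ among the open providers that are neither urgent nor blocked.

The balanced choice of partners prevents one swap from causing a long chain of later swaps.

**Theorem 1 (Online Repair).** *For every input sequence, Algorithm 1 is well defined and ends with $f_T\le e\le\gamma$. It changes at most $323\Delta/\beta^2$ slots, where $\Delta$ is the pacing error of the whole tentative sequence.*

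#### 4.2.2 The PR-MMF algorithm

Set $L=324/\beta^2$. Let $\delta_0$ minimize $F_\delta$ on $[0,1]$. Let $\delta$ be the maximum of $\delta_0$ and the numbers $\sqrt{k_p/a_p}$ over providers with $\gamma_p>\Lambda$.

Each capped provider has a *toll* $\nu_p$, initially zero, with step size $\zeta_p=1/\sqrt{k_p\gamma_p}$. Each provider with $a_p\ge k_p$ has a *subsidy* $\mu_p$, with step size and initial value given by

$$
\epsilon_p=\max\{\delta,\sqrt{k_p/a_p}\},\qquad \eta_p=\frac{\epsilon_p}{2k_p},\qquad \mu_p=Lw_p\exp(-\delta^2a_p/k_p).
$$

All other tolls and subsidies stay zero. If $F=\Lambda\rho$ or $\delta>1$, we are in the *unsubsidized case*. We then keep $\mu=0$ and set every floor to $-1$.

> **Algorithm 2: PR-MMF in round $t$**
>
> 1. Set $\nu_p\leftarrow(\nu_p-\zeta_p\gamma_p/T)^+$.
> 2. Set $\mu_p\leftarrow\min\{L,\ \mu_p\exp(\eta_p\gamma_p(z^*/T-\theta_t))\}$, using the smallest $\theta_t\ge0$ for which the result satisfies $\mu\cdot\gamma\le\Lambda$.
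> 3. Let $\tilde x_t$ be the best list for the adjusted scores $s_{t,i}+\mu_p-\nu_p$, where $i\in\mathcal I_p$. Let $y_t$ be its provider counts.
> 4. Set $\mu_p\leftarrow\mu_p(1-\eta_py_{tp})$ and $\nu_p\leftarrow\min\{L,\nu_p+\zeta_py_{tp}\}$.
> 5. Set $z_t=z^*-5\delta\rho-\sum_{s\le t}\theta_s$. Pass $\tilde x_t$ and the floors $f_{tp}=\lceil z_t\gamma_p\rceil$ to Algorithm 1.

A round needs one scalar root search, one greedy top-$K$ selection and the swaps. No linear program is solved. The prices depend only on the tentative lists, so in the analysis we let them run to round $T$ even after closing.

The *exact variant* runs PR-MMF with $\lambda=0$ and caps $e^\circ$, omitting providers with $e^\circ_p=0$. If $T<2/\beta$, it uses any schedule with exposures $e^\circ$.

**Theorem 2 (Regret Bound).** *Assume (2). Both algorithms produce a feasible schedule on every arrival sequence. In the random-order model, the following hold.*

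*(a) For every $\lambda\ge0$, PR-MMF satisfies*

$$
\mathrm{Regret}\ \lesssim\ \frac{C+F}{\beta^4T}\ \le\ \frac{3}{\beta^4T}\sum_p\sqrt{k_p\gamma_p}.
$$

*(b) The exact variant always attains $r(e)=z^*$. Its expected average score is within $O(\Psi/(\beta^4T))$ of that of the best hindsight schedule attaining $z^*$. If $\tau\ge2$, its regret is $O(\Psi/(\beta^4T))$.*

#### 4.2.3 Optimality

Let $c_0$ be a sufficiently large absolute constant. Call a platform *regular* if

- $T\ge c_0$,
- every provider has $a_p\ge c_0$ and $\lceil a_p\rceil\le Tk_p/2$, and
- every capped provider has $\gamma_p\le Tk_p/2$.

**Theorem 3 (Lower Bound).** *For every regular platform and every $\lambda\ge0$, there is a distribution of i.i.d. users under which every online algorithm has $\mathrm{Regret}\gtrsim F/T$. If $\tau\le1/4$, the same holds with $(C+F)/T$. The algorithm may be randomized and may know the distribution.*

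Let $\mathcal R^*$ be the minimax regret in any of three models: known i.i.d., unknown i.i.d., or random order. Theorems 2 and 3 and Lemma 2 give the following.

**Corollary 1.** *On every regular platform,*

$$
\mathcal R^*\asymp\frac{C+F}T\quad\text{if }\tau\le\tfrac14,\qquad\qquad \mathcal R^*\asymp\frac\Psi T\quad\text{if }\tau\ge2 .
$$

*For intermediate $\tau$, we have $\Psi/T\lesssim\mathcal R^*\lesssim(\Psi+C)/T$. By (5), these bounds also match if $\rho\ge1/2$ or no provider is capped.*

## 5 Rates in Concrete Settings

We evaluate Corollary 1 for the two cap rules used in the experiments of [1], and for one further example. All platforms in this section are assumed regular.

**Tight caps.** Suppose that all providers are capped and $\rho\ge1/2$. Taking $e=a$ in (3) gives $C\ge\frac12\sum_p\sqrt{k_p\gamma_p}$. Hence

$$
\mathcal R^*\asymp\frac1T\sum_p\sqrt{k_p\gamma_p}\qquad\text{for every }\lambda\ge0 .
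$$

The fairness term therefore changes the minimax regret by at most a constant factor. The main experiments in [1] take $\gamma_p\asymp KT|\mathcal I_p|/|\mathcal I|$. For $KT\ge|\mathcal I|$, the rate is then $K\sqrt{m/T}$ for equal catalogs of at least $K$ items. It is $\sqrt{K|\mathcal I|/T}$ when every catalog has at most $K$ items.

**No effective caps.** The simulation in [1] takes $\gamma_p=KT$, so $C=0$. Suppose that $k_p=k$ for all $p$ and $KT/m\ge k\log(3m)$. Minimizing (4) gives

$$
\mathcal R^*\asymp\min\Big\{\frac\lambda K,\,m\Big\}\sqrt{\frac{kK}{mT}\,\log\Big(2+\frac{m}{\max\{1,\lambda/K\}}\Big)} .
$$

A factor $\sqrt{\log m}$ is necessary for small $\lambda$. It disappears as $\lambda$ approaches $Km$, and beyond that point the rate stops growing.

**A larger weight can lower the regret.** Let $K=1$. Take four providers with cap $MT$ and $M\ge2$ providers with cap $T/M$, where $T$ is a sufficiently large multiple of $M$. Then $C=\sqrt{MT}$ and $\Psi\asymp\sqrt T$. The minimax regret falls from order $\sqrt{M/T}$ at $\lambda=0$ to order $1/\sqrt T$ for large $\lambda$.

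## 6 Conclusion

Bounded prices followed by online repair give feasible lists and a regret bound that is uniform in the fairness weight. On regular platforms the bounds are optimal up to constants, except possibly when some caps are effective, $\rho$ is small and $1/4<\tau<2$. That case remains open, as does the optimal dependence on $\beta$. We have not optimized the constants, and those of the lower bound are far from practical values.

## A Appendix

### A.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Hand out the $M$ units one at a time, each to a provider with the smallest current ratio $e_p/\gamma_p$. Let $z$ be the final smallest ratio. Just before $p$ receives its last unit, its ratio is at most $z$ and is less than $M/\gamma(Q)\le\rho$. Hence $e_p-1\le z\gamma_p$ and $e_p-1<a_p$. Summing the first inequality gives the bound on $z$. An integer vector with all ratios above $z$ would dominate $e$ and exceed it in some coordinate, so its sum would exceed $M$. ∎

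*Lemma 2.* We have $\mu_p\le w_p$ and $\mu\cdot a\le\Lambda\rho$. Fix $\delta$. For each $p$, either $\sqrt{k_pa_p}\le\delta a_p$ or $\exp(-\delta^2a_p/k_p)\ge1/3$. So the sum is at most $3F_\delta$, and it is also at most $\Lambda\rho$. For the last two claims, take $\mu$ equal to $w_p$ in coordinate $p$ and zero elsewhere, or equal to $\min\{1,\tau\}$ everywhere. ∎

### A.2 Proof of Theorem 1

Conditions (R1)–(R4) hold before the first round because $e^\circ$ is feasible. Lowering the floors preserves them. By induction, we may therefore assume that they held at the end of the previous round for the current floors.

The provider $p$ required in step 3 exists. Otherwise the violated quantity would be no worse than at the end of the previous round.

**Partners exist.** Consider a moment just before a swap, so that $4(\Delta+N)<\beta^2nK$ and $n\ge1$. For every $Q\subseteq\mathcal P$ we have $|e(Q)-v(Q)|\le N$. By (2),

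$$
\bar e_p-\hat v_p\ge e_p-v_p+\beta nk_p,\qquad \hat v_p-e_p=v_p-e_p+na_p/T.\tag{7}
$$

Let $A=\{p:e_p\ge f_p\}$ and $B=\{p:\bar e_p\le\gamma_p\}$. Providers outside $B$ are capped, and so are those with $e_p\ge\gamma_p$. Using $\hat v(\mathcal P)=KT$ and applying (6) on the complements, we get

$$
\begin{aligned}
\sum_{p\in B}(\bar e_p-\hat v_p)&\le\Delta-|B^c|+(S_2-KT),\\
\sum_{p\in A}(\hat v_p-e_p)&\le\Delta-|A^c|+(KT-S_4).
\end{aligned}\tag{8}
$$

The urgent set is $B$ if $S_2\le KT$, and is $\{p:\bar e_p\le f_p\}$ otherwise. By (8) or (6), the sum of $\bar e_p-\hat v_p$ over this set is at most $\Delta$. In the same way, the sum of $\hat v_p-e_p$ over the blocked set is at most $\Delta$. With (7),

$$
k(\text{urgent})\le\frac{\Delta+N}{\beta n}<\frac{\beta K}4,\qquad a(\text{blocked})\le\frac{T(\Delta+N)}n<\frac{\beta KT}4 .
$$

The listed providers have total $k_p$ at least $K$, so the eligible donors have total $k_p$ at least $K/2$. The providers that are not open have total $k_p$ at most $K$, hence total $a_p$ at most $(1-\beta)KT$. So the eligible recipients have total $a_p$ at least $\beta KT/2$. Both sets are nonempty.

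By averaging, a donor has $d^-_q\le2Nk_q/K$ when chosen, and a recipient has $d_q^+\le2Na_q/(\beta KT)$. Since $N$ only increases, just before any swap we have

$$
d_q^-\le1+\beta nk_q,\qquad d_q^+\le1+na_q/T\qquad\text{for all }q.\tag{9}
$$

**Order of the swaps.** A swap of type $j$ reduces the violation of (R$j$) by one and preserves the earlier conditions. This follows directly from the definitions, except that type 4 must preserve (R2). For that, note that (R1) and (R3) imply $S_2\ge S_4$, and that $S_4\ge KT$ after a type 4 swap. So each round terminates, and its swaps occur in nondecreasing order of type.

We need two consequences.

(i) *A provider that lies in $A$ just before a swap of type 3 or 4 stays in $A$.* The remaining swaps of that round cannot take it below its floor. Later rounds cannot undo exposures already shown, and floors do not increase.

(ii) *From the first type 2 swap onward, $S_2\le KT$, the set $B$ only grows, and no type 4 swap occurs.* In that round, type 2 swaps stop at $S_2=KT$. Type 3 swaps then leave $S_2$ unchanged, because recipients lie outside $B$. In later rounds, $\bar e$ never exceeds its value at the end of the preceding round. Thus $S_2\le KT$ throughout, and members of $B$ are never recipients. Gains of type 1 or 2 leave a provider in $B$. Finally, once (R1) and (R3) hold, $S_4\le S_2\le KT$.

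**Counting the swaps.** Let $N_j$ be the number of type $j$ swaps, including any undone at closing. Let $N_{jp}$ be the number made on account of $p$.

Just before the last type 1 swap for $p$, (6) gives $\bar e_p-\hat v_p\le\Delta_p-2$. By (i), $p$ has lost no slot through types 3 or 4. So (7) and (9) give

$$
\bar e_p-\hat v_p\ge(N_{1p}-1)-d_p^-+\beta nk_p\ge N_{1p}-2 .
$$

Hence $N_1\le\Delta$.

Just before the last type 3 swap for $p$, (6) gives $\hat v_p-e_p\le\Delta_p-2$. By (ii), $p$ has gained no slot through type 2. So

$$
\hat v_p-e_p\ge(N_{3p}-1)-N_{1p}-d^+_p+na_p/T\ge N_{3p}-N_{1p}-2 .
$$

Hence $N_3\le2\Delta$.

By (ii), all type 4 swaps precede all type 2 swaps. Let $Q$ be $A^c$ just before the first type 4 swap. By (7) and (8), $|Q|\le\Delta+N_1+N_3\le4\Delta$. By (i), all type 4 recipients lie in $Q$, and all providers that lose a slot through type 4 stay in $A$. Just before the last type 4 swap, (7)–(9) therefore give

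$$
\Delta-1\ge\sum_{p\in A}(\hat v_p-e_p)\ge(N_4-1)-(N_1+N_3)-\sum_{q\in A\cap Q}\Big(d_q^+-\frac{na_q}T\Big)\ge N_4-1-7\Delta .
$$

Hence $N_4\le8\Delta$.

Now let $Q$ be $B^c$ just before the first type 2 swap. By (7) and (8), $|Q|\le\Delta+N_1+N_3+N_4\le12\Delta$. By (ii), all type 2 donors lie in $Q$, and all providers that gain through type 2 stay in $B$. Just before the last type 2 swap,

$$
\Delta-1\ge\sum_{p\in B}(\bar e_p-\hat v_p)\ge(N_2-1)-11\Delta-\sum_{q\in B\cap Q}(d_q^--\beta nk_q)\ge N_2-1-23\Delta .
$$

Hence $N_2\le24\Delta$, and altogether $N\le35\Delta$.

**Closing.** The algorithm closes in round $T$ at the latest. A completion exists by the induction hypothesis, and it meets floors that are at least $f_T$.

If $n\ge1$, closing changes at most $(n+1)K\le8(\Delta+N)/\beta^2\le288\Delta/\beta^2$ slots.

If $n=0$, let $e^-$ be the exposures before the last round. Clip $e$ to the box between $\max\{f,e^-\}$ and $\min\{\gamma,e^-+k\}$. By (6), this moves it by at most $\Delta+2N$ in $\ell_1$. The box contains an integer vector with sum $KT$, so the sum can be restored within the box at no greater distance. Thus at most $\Delta+2N\le71\Delta$ slots change.

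Adding the earlier swaps proves the theorem. ∎

### A.3 Proof of Theorem 2

Feasibility follows from Theorem 1. We first prove (a).

**The choice of $\delta$.** For $\gamma_p>\Lambda$, Lemma 2 applied to that coordinate gives $\Lambda\rho\min\{1,\sqrt{k_p/a_p}\}\le3F$. Hence $\Lambda\rho\le3F$ in the unsubsidized case, and $F_\delta\le4F$ otherwise. Assume for now that we are in the subsidized case.

Let $\mathcal P_0=\{p:\delta^2a_p<k_p\}$. By the choice of $\delta$, we have $w_p=1$ on $\mathcal P_0$, and so $\psi(\mathcal P_0)\le3F_\delta$. Write $\mu_t,\nu_t$ for the prices used in step 3, and put $\Theta_t=\sum_{s\le t}\theta_s$.

**Tolls.** For capped $p$, let $\zeta_p\Xi_p$ be the total amount removed by the ceiling in step 4. Consider the potential $\nu_p^2/(2\zeta_p)$.

Step 1 lowers it by at least $\nu_{tp}\gamma_p/T$. Step 4, before truncation, raises it by at most $\nu_{tp}y_{tp}+\kappa_py_{tp}/2$. The truncations lower it by at least $L\Xi_p$ in total. Together with $0\le\nu_p\le L$, this gives

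$$
\sum_t\nu_{tp}\Big(y_{tp}-\frac{\gamma_p}T\Big)\ge L\Xi_p-\frac{\kappa_pv_{Tp}}2,\qquad v_{tp}\le\frac{t\gamma_p}T+L\kappa_p\gamma_p+\Xi_p.\tag{10}
$$

The second inequality implies $\kappa_pv_{Tp}\le(L+1)\kappa_p\min\{v_{Tp},\gamma_p\}+\Xi_p$. Summing over $p$ and using (3),

$$
\sum_t\nu_t\cdot(y_t-\gamma/T)\ge(L-1)\sum_p\Xi_p-LC.\tag{11}
$$

Next, with $U_p=v_{Tp}+a_p$, we claim that

$$
\hat v_{tp}+1-\gamma_p\le\Xi_p+(L+1)\kappa_p\min\{U_p,\gamma_p\}.\tag{12}
$$

If $U_p\ge\gamma_p$, this follows from (10), $a_p\le\gamma_p$ and $\kappa_p\gamma_p\ge1$. Otherwise the left side is at most $U_p+1-\gamma_p\le U_p/\gamma_p\le\kappa_pU_p$.

**Subsidies.** Write step 2 as $\mu_{tp}=\mu_p\exp(\eta_pd_{tp})$, where

$$
d_{tp}=\gamma_p(z^*/T-\theta_t)-o_{tp}.
$$

Here $o_{tp}\ge0$ is positive only if $\mu_{tp}=L$. Likewise, $\theta_t$ is positive only if $\mu_t\cdot\gamma=\Lambda$. Put $\Xi'_p=\sum_to_{tp}$.

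The potential $\sum_p\mu_p/\eta_p$ is nonnegative and starts at no more than $2LF_\delta$. By convexity, step 2 raises it by at most $\sum_p\mu_{tp}d_{tp}$. Step 4 lowers it by exactly $\mu_t\cdot y_t$. Therefore

$$
\sum_t\mu_t\cdot(z^*\gamma/T-y_t)\ge\Lambda\Theta_T+L\sum_p\Xi'_p-2LF_\delta.\tag{13}
$$

We always have $\mu_p\le Lw_p$. Take logarithms in the updates and use $\log(1-u)\ge-u-u^2$ for $0\le u\le1/2$. This yields

$$
(1+\epsilon_p/2)\,v_{tp}\ge(tz^*/T-\Theta_t)\gamma_p-\Xi'_p-2\delta a_p .
$$

The right side is at most $a_p$, so $v_{tp}$ is at least the right side minus $\epsilon_pa_p/2$. Since $a_p\ge z^*\gamma_p$ and $\epsilon_pa_p\ge1$,

$$
f_{tp}+1-\hat v_{tp}\le\Xi'_p+3(\epsilon_p-\delta)a_p\le\Xi'_p+3\psi_p\mathbf 1\{p\in\mathcal P_0\}.
$$

A provider without a subsidy lies in $\mathcal P_0$ and has $f_{tp}+1\le\lceil a_p\rceil+1\le2\psi_p$. Let $\Xi$ be the sum of all $\Xi_p$ and $\Xi_p'$. Combining these bounds with (12) and (3),

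$$
\Delta\le\Xi+4LC+9F_\delta.\tag{14}
$$

**Sampling errors.** Fix the set of users and an optimal list for each of them. Let this optimum have total score $G^*$, exposures $e^*$ and fairness value $\bar z\le z^*$. Let $\bar y_t$ be the average of the optimal count vectors over the $j=T-t+1$ users who have not arrived before round $t$. The prices in round $t$ are determined by the past, so step 3 gives

$$
\mathbb E\sum_tg(\tilde x_t)\ge G^*+\mathbb E\sum_t(\mu_t-\nu_t)\cdot(\bar y_t-y_t).\tag{15}
$$

We use Hoeffding's comparison [16, Theorem 4]: a continuous convex function of a sample sum has no larger expectation without replacement than with replacement. Put $\chi_j=\sqrt{2/(jT)}$, so that $\sum_{j\le T}\chi_j\le3$.

Scale the optimal counts of $p$ down to have mean $\bar z\gamma_p/T$. They are then nonnegative with second moment at most $k_pa_p/T$. Chernoff's method, with $\exp(-u)\le1-u+u^2/2$ for $u\ge0$, gives

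$$
\Pr\big(\bar z\gamma_p/T-\bar y_{tp}>\chi_j\xi\big)\le\exp\big(-\xi^2/(k_pa_p)\big)\qquad(\xi\ge0).
$$

For each subsidized $p$, integrate this over $\xi\ge\delta a_p$. Using $\mu_t\cdot a\le\Lambda\rho$ and $\mu_{tp}\le Lw_p$, we obtain

$$
\mathbb E\,\mu_t\cdot(\bar z\gamma/T-\bar y_t)\le\chi_jLF_\delta.\tag{16}
$$

For the tolls, note that $\operatorname{Var}\bar y_{tp}\le k_pe_p^*/(jT)$. We claim that $\mathbb E(\bar y_{tp}-\gamma_p/T)^+\le\chi_j\kappa_pe_p^*$.

If $e_p^*\ge\gamma_p/2$, bound the left side by the standard deviation. Otherwise it is at most $e_p^*/T$. By the inequality $(u-c)^+\le u^2/(4c)$, it is also at most $\kappa_p^2e_p^*/(2j)$. The geometric mean of these two bounds proves the claim. Hence

$$
\mathbb E\,\nu_t\cdot(\bar y_t-\gamma/T)\le\chi_jLC.\tag{17}
$$

**Combining the estimates.** Substitute (11), (13), (16) and (17) into (15), and use $\mu_t\cdot\gamma\le\Lambda$:

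$$
\mathbb E\sum_tg(\tilde x_t)\ge G^*-\Lambda(z^*-\bar z)+\mathbb E\big[\Lambda\Theta_T+(L-1)\Xi\big]-4LC-5LF_\delta .
$$

By Theorem 1, $TW\ge\sum_tg(\tilde x_t)-(L-1)\Delta+\Lambda z_T$. After inserting (14), the terms in $\Theta_T$ and $\Xi$ cancel, and

$$
T\cdot\mathrm{Regret}\le4L^2C+14LF_\delta\le4L^2C+56LF .
$$

In the unsubsidized case, the floors contribute nothing to $\Delta$. The toll estimates alone bound the expected loss of score by $4L^2C$. The loss in $\Lambda r(e)$ is at most $\Lambda\rho\le3F$. This proves (a).

**The exact variant.** Its caps sum to $KT$, so its final exposures are exactly $e^\circ$.

If $T\ge2/\beta$, the modified platform has margin $\beta/2$, because $e^\circ_p\le a_p+1$. Its fairness term is zero, and its cap term is at most $\sum_p\min\{e_p^\circ,\sqrt{k_pe^\circ_p}\}\le2\Psi$. By (a), the expected total score is within $O(\Psi/\beta^4)$ of that of the best schedule with exposures $e^\circ$. If $T<2/\beta$, the same holds because $KT\le\sqrt T\,\Psi$.

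It remains to compare that schedule with an arbitrary feasible one. Suppose that the latter has $e_p>e^\circ_p$ and $e_q<e^\circ_q$. Some list contains $p$, and some list has fewer than $k_q$ items of $q$. If one list has both properties, replace $p$ by $q$ in it.

Otherwise, the first list has more items of both $p$ and $q$ than the second. Then some third provider has more items in the second list than in the first. Replace $p$ by that provider in the first list, and replace that provider by $q$ in the second. In either case, one exposure moves from $p$ to $q$ at a score cost of at most 2.

By Lemma 1, reaching $e^\circ$ takes at most $(z^*-r(e))\gamma(\mathcal P)+m$ such moves. If $r(e)=z^*$, the total cost is at most $2m\le2\Psi$. If $\tau\ge2$, the fairness gain $\Lambda(z^*-r(e))$ pays for all but $2m$ of the cost. This proves (b). ∎

### A.4 Proof of Theorem 3

We use two published facts.

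- *Reverse Chernoff bound* [17]. Let $Z\sim\mathrm{Bin}(n,\pi)$ with $\pi\le1/2$, let $0<\varepsilon\le1/2$, and suppose $\varepsilon^2\pi n\ge3$. Then each of the events $Z\le(1-\varepsilon)\pi n$ and $Z\ge(1+\varepsilon)\pi n$ has probability at least $\exp(-9\varepsilon^2\pi n)$.
- *Negative association* [18]. Lower-tail events of distinct coordinates of a multinomial vector have nonpositive covariance.

Both lower bounds use the same construction.

**Parameters.** Put $J_0=10^{16}$, $c_0=4J_0$, $n=\lfloor10^{-4}T\rfloor$ and $\alpha=n/T$. The construction starts from a number $\delta\in[0,1]$ and a set $Q$ with integer targets satisfying

$$
J_0\le h_p\le\min\{\gamma_p,Tk_p/2\},\qquad h(Q)\le2KT .
$$

For $p\in Q$, define

$$
b_p=\min\{k_p,\lfloor h_p/J_0\rfloor\},\qquad J_p=\frac{h_p}{b_p},\qquad \sigma_p=\max\Big\{\frac\delta{100},\frac{10^6}{\sqrt{J_p}}\Big\},
$$

$$
\pi_p=\frac{(1+\sigma_p)J_p}T,\qquad \phi_p=\exp(-\sigma_p^2J_p/4),\qquad G_p=\alpha\sigma_ph_p .
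$$

Then $J_0\le J_p\le\max\{h_p/k_p,2J_0\}\le T/2$. Consequently $\sigma_p\le1/100$, $\pi_p\le2/3$, and

$$
G_p\ge50\,b_p\sqrt{J_p},\qquad G_p\asymp\delta h_p+\min\{h_p,\sqrt{k_ph_p}\},\qquad \phi_p\gtrsim\exp\Big(-\frac{\delta^2h_p}{2k_p}\Big).\tag{18}
$$

**Admissible sets.** Call $S\subseteq Q$ *admissible* if $h(S)\le KT/2$ and $S$ can be divided into groups with two properties:

- each group has total $\pi_p$ at most 1;
- the groups' largest values of $b_p$ sum to at most $K$.

We show that $Q$ is a union of at most 100 admissible sets. Greedy packing splits it into at most 50 parts, each a singleton or of total target at most $KT/12$. Singletons are admissible. Every other part has $\sum b_p\pi_p\le K/6$, and we split it in two.

The members with $b_p>K/2$ have total $\pi_p$ at most $1/3$, so they form a single group. Sort the remaining members by decreasing $b_p$ and fill groups consecutively. Each group except the last has total $\pi_p$ above $1/3$. So the largest $b_p$ in the next group is at most three times this group's sum of $b_p\pi_p$. The largest values therefore sum to at most $K/2+3K/6=K$.

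**The distribution.** Fix an admissible $S$, weights $\omega_p\in(0,1]$, and $s_0\in\{0,1\}$. For each user, each group independently activates at most one member, choosing $p$ with probability $\pi_p$. Scores are assigned as follows.

- With overall probability $J_p/T$, provider $p$ is active and its first $b_p$ items are *high*, with score 1.
- With overall probability $\sigma_pJ_p/T$, it is active and those items are *medium*, with score $1-\phi_p\omega_p$.
- All other items of $p\in S$ are *low*, with score $1-\omega_p$.
- Items of providers outside $S$ have score $s_0$.

Each user has at most $K$ high or medium items. Let $\mathrm{med}_p$ and $\mathrm{low}_p$ count the medium and low exposures of $p$ in a schedule. Define

$$
\mathrm{cost}=\sum_{p\in S}\omega_p(\phi_p\,\mathrm{med}_p+\mathrm{low}_p),\qquad V=\sum_{p\in S}\omega_p\phi_pG_p .
$$

**Claim 1.** *Take integers $0\le e_q\le\lceil a_q\rceil$ for $q\notin S$, with sum $KT-h(S)$. There is a hindsight schedule with these exposures outside $S$, exposures $h_p$ on $S$, and expected cost at most $V/8$.*

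*Proof.* Give each $p\in S$ its high exposures and then its medium exposures, stopping at $h_p$. Add the missing exposures one at a time as low items. This is always possible, since fewer than $T/2$ lists are full and fewer than $T/2$ lists contain $k_p$ items of $p$.

Let $d_t\le K$ be the number of slots still empty in list $t$. Then $\sum_td_t\ge KT/2$. Giving $q\notin S$ the amount $e_qd_t/\sum_sd_s\le k_q$ in list $t$ is a fractional completion. By integrality of flows, an integral completion exists.

Let $Z$ and $Z'$ count the rounds in which $p$ is high and active, respectively. Then

$$
\mathbb E\,\mathrm{med}_p\le b_p\,\mathbb E(J_p-Z)^+\le b_p\sqrt{J_p}.
$$

By Chernoff's bound,

$$
\mathbb E\,\mathrm{low}_p=b_p\,\mathbb E(J_p-Z')^+\le b_p\int_0^\infty\exp\Big(-\frac{(\sigma_pJ_p+u)^2}{4J_p}\Big)du\le2\phi_pb_p\sqrt{J_p}.
$$

By (18), the expected cost is at most $3V/50$. ∎

For an online schedule, let $D_p$ be $h_p$ minus the number of high and medium exposures of $p$. Put

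$$
X=\sum_{p\in S}\omega_p\big(\phi_p\,\mathrm{med}_p+G_p\mathbf 1\{D_p\ge3G_p\}\big).
$$

**Claim 2.** *If $R\ge V$ and $R\ge\omega_pG_p$ for all $p\in S$, then every online algorithm has $\mathbb E\min\{R,X\}\ge V/4$.*

*Proof.* Call $p$ *typical* if it is high at most $(1-\alpha+\alpha\sigma_p)J_p$ times in the first $T-n$ rounds. By Chebyshev's inequality and (18), this has probability at least $1/2$.

Let $E_p$ be the event that $p$ is active at most $(1-6\sigma_p)\pi_pn$ times in the last $n$ rounds. Apply the reverse Chernoff bound to the active rounds if $\pi_p\le1/2$, and to the inactive rounds otherwise. In both cases,

$$
\Pr(E_p)\ge\exp(-648\sigma_p^2\pi_pn)\ge\phi_p .
$$

On $E_p$, the last $n$ rounds offer $p$ at most $\alpha h_p-5G_p$ high or medium exposures.

Condition on the first $T-n$ rounds, including the decisions made in them. For each typical $p$, define $Y_p$ as follows.

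- If $p$ already has at least $G_p$ medium exposures, put $Y_p=\omega_p\phi_pG_p$.
- Otherwise $E_p$ implies $D_p\ge3G_p$. Put $Y_p=\omega_p\phi_pG_p\mathbf 1_{E_p}/\Pr(E_p)$.

Then $Y=\sum Y_p\le X$. The $Y_p$ lie in $[0,R]$ and have nonpositive conditional covariances. The conditional mean of $Y$ is $V'=\sum_{p\text{ typical}}\omega_p\phi_pG_p\le R$. Its conditional second moment is therefore at most $V'^2+RV'\le2RV'$.

Since $\min\{R,Y\}\ge Y-Y^2/(4R)$, we get $\mathbb E\min\{R,X\}\ge\mathbb EV'/2\ge V/4$. ∎

**The fairness term.** Assume $F>0$, since otherwise there is nothing to prove. Take $Q=\mathcal P$, $h=e^\circ$, $\delta=F/(2\Lambda\rho)$ and $s_0=1$. Lemma 1 and regularity give $a_p/2\le h_p\le\lceil a_p\rceil$, so the construction applies.

Since $F_\delta\ge F$, the sum in (4) is at least $F/2$. By (18), some admissible $S$ has $\sum_{p\in S}w_p\phi_pG_p\gtrsim F$. By (18) and Lemma 2,

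$$
w_pG_p\lesssim\Lambda\rho\delta+w_p\psi_p\lesssim F,\qquad R:=\min_p\frac{\Lambda G_p}{\gamma_p}\gtrsim\Lambda\rho\delta=\frac F2 .
$$

Set $\omega_p=\vartheta w_p$, with the largest $\vartheta\le1$ that satisfies the hypotheses of Claim 2. Either $V=R$ or $\vartheta\gtrsim1$. In both cases $V\gtrsim F$.

Every schedule satisfies

$$
TW=KT+\Lambda z^*-\big[\mathrm{cost}+\Lambda(z^*-r(e))\big].
$$

By Claim 1 with exposures $e^\circ$, the bracket has expectation at most $V/8$ for the hindsight optimum.

For an online schedule, the bracket is at least $\min\{R,X\}$. Indeed, if $\Lambda(z^*-r(e))<R$, then $e_p\ge z^*\gamma_p-G_p\ge h_p-2G_p$. So $D_p\ge3G_p$ forces $\mathrm{low}_p\ge G_p$, and the cost is at least $X$. Claim 2 now gives

$$
T\cdot\mathrm{Regret}\ge V/8\gtrsim F.\tag{19}
$$

**The cap term.** Assume $\tau\le1/4$ and $C>0$. Choose an optimum of (3) supported on $\mathcal P_c$ with at most one partially filled coordinate, and let $Q$ be its support. Then $\gamma(Q)\le2KT$ and $\sum_{p\in Q}\sqrt{k_p\gamma_p}\ge C$.

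Take $h=\gamma$, $\delta=0$, $\omega_p=1$ and $s_0=0$. By (18), some admissible $S$ has $V\gtrsim C$. Put $M=KT-\gamma(S)$ and $\Gamma=\gamma(S^c)$. Then $M\le a(S^c)$ and $\Lambda/\Gamma\le2\tau\le1/2$.

Every feasible schedule has $D_p\ge0$ and $r(e)\le(M+D(S))/\Gamma$. Hence

$$
TW\le\gamma(S)+\frac{\Lambda M}\Gamma-\sum_{p\in S}\Big(\phi_p\,\mathrm{med}_p+\frac{D_p}2\Big)\le\gamma(S)+\frac{\Lambda M}\Gamma-X .
$$

In hindsight, divide the $M$ remaining exposures by Lemma 1 and apply Claim 1. This gives

$$
\mathbb E\,[TW_{OPT}]\ge\gamma(S)+\frac{\Lambda(M-m)}\Gamma-\frac V8 .
$$

Claim 2 gives $\mathbb EX\ge V/4$, and Lemma 2 gives $\tau m\le\tau\Psi\le6F$. Therefore

$$
T\cdot\mathrm{Regret}\ge V/8-2\tau m\ge cC-12F\tag{20}
$$

for an absolute constant $c>0$.

If $cC\ge24F$, use the distribution of (20). Otherwise use that of (19). In both cases $T\cdot\mathrm{Regret}\gtrsim C+F$. ∎
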